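# The Exact Growth Rates of Two Genetic Algorithms on the Integers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Rabinovich and Wigderson introduced two genetic algorithms on the nonnegative integers, the uniform system and the binomial system. They showed that the average fitness of the uniform system grows at least like $(10/9)^t$ and at most like $2^t$. We ask whether this system has a growth rate, and whether the rate is set by the algorithm or by the initial population. We find a constant $\lambda=1.4842\ldots$ such that, for every initial population whose tail is not too heavy, the average fitness is asymptotic to $C\lambda^t$ and the rescaled population tends to a universal law. The boundary is sharp, and lies at lognormal tails: if the $n$th initial moment is $\mu^{n^2/2}e^{o(n^2)}$, the growth rate is $\max(\lambda,\mu)$. For the binomial system with a finitely supported start, we show that the average fitness is $t-\ln t+C+o(1)$.

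## 1. INTRODUCTION

In a genetic algorithm, mating supplies variety and selection converts it into fitness. When fitness is unbounded this exchange goes on forever, and its speed is the basic characteristic of the algorithm. The speed is hard to compute, because the dynamics is nonlinear and the evolution of each moment of the population depends on the next one.

Rabinovich and Wigderson [8] studied two simple systems of this kind. Types are nonnegative integers, and selection is proportional to the type. Two parents pool their values and divide the total at random, either uniformly or binomially. For finitely supported initial populations, the average fitness of the uniform system was shown to be $\Omega((10/9)^t)$ and $O(2^t)$. In the binomial system it is at least $t/2$, and at most $t+O(1)$ under a log-concavity assumption on the start. We know of no later improvement of these bounds.

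These results leave a prior question unasked. Does the uniform system have a speed of its own? There is reason for doubt. Its average fitness at time $t$ depends on the first $t+1$ moments of the initial population, so ever rarer individuals keep entering the picture. Under selection alone, the limiting behavior is indeed dictated by the initial tail, as shown by Smerlak and Youssef [9].

We show that the system does have its own speed $\lambda=1.4842\ldots$, and we find how heavy a tail must be to override it. The constant is the least positive number at which an explicit sequence of polynomials stays positive (Proposition 3.4). For finitely supported starts, geometric starts, and many much heavier ones, the average fitness is asymptotic to $C\lambda^t$. The population then takes a universal shape, with tail $\exp(-\Theta(y^{2.32\ldots}))$ (Theorem 3.10). If the initial types are rounded values of $e^{\sigma G}$, with $G$ standard normal, this remains true for $\sigma^2<\ln\lambda\approx0.395$. From that point on the rate is $e^{\sigma^2}$ (Theorem 3.11). The picture resembles the selection of the minimal wave speed in the equation of Kolmogorov, Petrovsky, and Piskunov [6]. The same tools determine the average fitness of the binomial system up to a vanishing error (Theorem 4.1).

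Mating without selection is much better understood; see [7] for the general theory, and [2] for a continuous version of uniform mating. Closest to our method is the work of Calvez, Poyato, and Santambrogio [1] on Fisher's infinitesimal model with confining selection. They compare the logarithmic derivative of the population density with that of a log-concave equilibrium, by coupling pairs of parents. We use a discrete form of this idea, based on Efron's monotonicity theorem [4], and apply it to the factorial moments, which are the coordinates of [8]. The comparison in [1] requires the initial tail to be close to the equilibrium tail. To reach the true threshold we need another device, which is to measure the moments of the present population against the averages of the future ones (Section 3.4).

## 2. SOME DEFINITIONS AND TOOLS

### 2.1. The Two Systems

A *population* is a distribution $p$ on $\{0,1,2,\ldots\}$ that has all moments finite and is not concentrated at $0$. Its mean is denoted by $A$. The fitness operator is $W(p)_i=ip_i/A$. To sample from the mated population $M(p)$, take independent $X,X'$ with law $p$. Then choose a point of $\{0,\ldots,X+X'\}$ uniformly (the *uniform system*), or binomially with parameter $1/2$ (the *binomial system*). Both operators preserve the mean. The algorithm is
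$$p(t+1)=WMp(t).$$
We write $X_t$ for a variable with law $p(t)$, and $A_t$ for its mean.

For a population with variable $X$, put
$$a_k=E\binom Xk,\qquad e_k=k!\,a_k,\qquad v_k=\frac{e_k}{e_{k-1}},\qquad c_k=\sum_{i+j=k}a_ia_j,\qquad w(i,j)=\frac{a_ia_j}{c_{i+j}},$$
with $v_k=0$ when $e_k=0$. Thus $v_1=A$ and $c_k=E\binom{X+X'}k$. We use the same notation for other sequences $a$ with $a_0=1$. Differentiating the square of $\sum a_kz^k$ gives
$$\frac{(k+1)c_{k+1}}{c_k}=\sum_{i+j=k}w(i,j)\,(v_{i+1}+v_{j+1}).\tag{1}$$

The Cauchy–Schwarz inequality gives $e_k^2\le e_{k-1}(e_{k+1}+e_k)$. Hence, as in [8, (12)],
$$v_{k+1}\ge v_k-1,\qquad\text{and so}\qquad v_k\ge A-k+1.\tag{2}$$

**Claim 2.1.** *If $e_k>0$, the $k$th ratio $v'_k$ of $W(p)$ is*
$$v_k'=(1-\epsilon_k)(v_{k+1}+1)+\epsilon_kv_k,\qquad \epsilon_k=\frac{k-1}{v_k+k-1}\le\frac kA.\tag{3}$$
*For all $k\ge1$,*
$$(1-k/A)\,v_{k+1}\le v_k'\le v_{k+1}+1.\tag{4}$$

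*Proof.* The factorial moments of $W(p)$ are $(e_{k+1}+ke_k)/A$. Dividing consecutive ones gives the identity in (3). The inequalities follow from (2), and (4) is trivial when $e_k=0$. ∎

### 2.2. Averaging Matrices

In both systems a generation will act on the ratios, suitably normalized, almost as a stochastic matrix. Fix a constant $C_0\ge1$ and positive numbers $\theta(i,j)$, $i,j\ge0$, with $\theta(i,j)+\theta(j,i)=1$.

**Definition 1.** *A population is* regular up to $k$ *if $A/2\le v_j\le C_0j^{3/4}A$ for $1\le j\le k$. A stochastic matrix $Q$ on the positive integers is* admissible *if each row $k$ is either the unit mass at $1$, or has the form*
$$Q(k,i+1)=2\theta(i,k-i)\,w(i,k-i),\qquad 0\le i\le k,\tag{5}$$
*with $w$ taken from a population regular up to $k$.*

The entries in (5) sum to $1$ because $w$ is symmetric.

**Lemma 2.2.** *Let $V(k)=\omega^k$, where $\omega\ge2$. There are $C$ and $\rho<1$, depending only on $C_0,\theta,\omega$, such that every product $P$ of $m$ admissible matrices satisfies $PV\le CV$, and*
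$$|Pf(k)-Pf(1)|\le C\rho^mV(k)\qquad\text{whenever }|f|\le V.$$

*Proof.* In a row of the form (5) with $k\ge2$,
$$w(k,0)\le\frac{a_k}{a_{k-1}a_1}=\frac{v_k}{kv_1},\qquad w(k-1,1)\le\frac{a_{k-1}a_1}{a_{k-2}a_2}=\frac{2v_{k-1}}{(k-1)v_2}.$$
So the row puts mass $O(k^{-1/4})$ on $\{k,k+1\}$, and the rest below $k$. Consequently $QV\le\frac34V+K$ for a constant $K$ common to all admissible matrices. This gives the first assertion.

By regularity, $Q(k,1)$ is bounded below by a positive number depending only on $k,C_0,\theta$. Hence there is a common $\eta>0$ with $Q(k,1)\ge\eta$ whenever $V(k)\le9K$.

We now use the form of Harris' theorem due to Hairer and Mattingly [5, Theorem 1.3]. Under these two conditions, $Q$ contracts the distance $\sum_k(1+\beta V(k))|\nu(k)-\nu'(k)|$ between probability measures by a factor $\rho<1$, where $\beta>0$ and $\rho$ depend only on $K$ and $\eta$. Apply this $m$ times, starting from the unit masses at $k$ and at $1$. ∎

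## 3. THE UNIFORM SYSTEM

### 3.1. Some Facts about a Single Generation

If $Z$ is uniform on $\{0,\ldots,s\}$, then $E\binom Zk=\binom sk/(k+1)$. Thus $M$ replaces $a_k$ by $c_k/(k+1)$, and
$$a_k(t+1)=\frac1{A_t}\left(\frac{k+1}{k+2}\,c_{k+1}(t)+\frac k{k+1}\,c_k(t)\right).\tag{6}$$
By (1), the $(k+1)$st ratio of $M(p)$ is
$$(Tv)_k:=\frac{(k+1)^2}{k+2}\,\frac{c_{k+1}}{c_k}=\frac{k+1}{k+2}\sum_{i+j=k}w(i,j)(v_{i+1}+v_{j+1}).\tag{7}$$
The map $T$ is homogeneous of degree one. By (4) it describes a whole generation up to a small error:
$$(1-k/A_t)\,(Tv(t))_k\le v_k(t+1)\le (Tv(t))_k+1.\tag{8}$$
For $k=1$ we have exactly
$$A_{t+1}=1+\tfrac23\,(A_t+v_2(t)).\tag{9}$$
It also follows from (7) that, for $\tau,\sigma\ge0$,
$$v_j\le\tau(j+\sigma)\ \text{ for all }j\le k+1\quad\Longrightarrow\quad (Tv)_k\le\tau(k+2\sigma+2).\tag{10}$$

We begin with a sharper version of [8, Theorem 5.6]. Put $\gamma=17/12$, and note that $\gamma>\sqrt2$.

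**Claim 3.1.** *For $t\ge1$ we have $A_t\ge1$ and $A_{t+1}\ge\gamma A_t$.*

*Proof.* The first bound holds because $W$ removes the type $0$. Let $m_1,m_2,m_3$ be the ordinary moments of $Mp(t-1)$. Then $A_t=m_2/m_1$, and (9) reads
$$A_{t+1}=\frac23\left(A_t+\frac{m_3+m_2/2}{m_2}\right).$$
For the uniform distribution on $\{0,\ldots,s\}$,
$$m_1(m_3+m_2/2)-\tfrac98m_2^2=s^2(8s+1)/96\ge0.$$
By Cauchy–Schwarz, nonnegativity of the left side passes to mixtures of such distributions, and so to $Mp(t-1)$. Hence $A_{t+1}\ge\frac23(1+\frac98)A_t$. ∎

The next lemma compares an arbitrary sequence with a log-concave one. The flow in its proof is the coupling behind Efron's theorem [4].

**Lemma 3.2.** *Let $b_0=1,b_1,\ldots,b_{k+1}$ be positive and log-concave, and put $\hat v_j=jb_j/b_{j-1}$. There are positive numbers $\theta(i,j)$, $i+j=k$, depending only on $b$ and satisfying $\theta(i,j)+\theta(j,i)=1$, such that*
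$$\frac{(Tv)_k}{(T\hat v)_k}=\sum_{i+j=k}2\theta(i,j)\,w(i,j)\,\frac{v_{i+1}}{\hat v_{i+1}}$$
*for every real sequence $a$ with $a_0=1$ and $a_1,\ldots,a_k>0$. In particular, the left side is an average of the numbers $v_j/\hat v_j$, $j\le k+1$.*

*Proof.* Let $\hat c$ and $\hat w$ be formed from $b$. For $l\in\{k,k+1\}$, let $F_l$ be the distribution function of the probability vector $(\hat w(i,l-i))_{0\le i\le l}$. For $i+j=k$ define
$$\Phi(i,j)=F_k(i)-F_{k+1}(i),$$
so that $\Phi(-1,k+1)=0$.

The quotient $\hat w(i,k+1-i)/\hat w(i,k-i)$ is nondecreasing in $i$, by log-concavity. Therefore $F_{k+1}(i)/F_k(i)\le F_{k+1}(k)/F_k(k)<1$ for $0\le i\le k$, and $\Phi(i,j)>0$ in this range.

The symmetry of $\hat w$ gives $\Phi(j,i)=F_{k+1}(i)-F_k(i-1)$. Hence
$$\hat w(i,j)=\begin{cases}\Phi(i,j)+\Phi(j,i),& i+j=k,\\ \Phi(i-1,j)+\Phi(j-1,i),& i+j=k+1.\end{cases}$$
Put $\theta=\Phi/\hat w$ and $g_i=a_i/b_i$. Then
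$$\frac{c_{k+1}}{\hat c_{k+1}}=\sum_{i+j=k+1}\hat w(i,j)g_ig_j=2\sum_{i+j=k}\Phi(i,j)g_{i+1}g_j=\frac{c_k}{\hat c_k}\sum_{i+j=k}2\theta(i,j)w(i,j)\frac{g_{i+1}}{g_i}.$$
Since $g_{i+1}/g_i=v_{i+1}/\hat v_{i+1}$, the lemma follows from (7). ∎

### 3.2. The Constant $\lambda$

**Lemma 3.3.** *There are $\lambda>1$ and a sequence $v^*$ with $Tv^*=\lambda v^*$, such that $v_1^*=1$, $v_k^*$ is nondecreasing, and $v_k^*/k$ is nonincreasing.*

*Proof.* Sequences with the last three properties satisfy $1\le v_k\le k$, and form a compact convex set in the product topology. For such a sequence, $a_k$ is log-concave and $k!\,a_k$ is log-convex.

Convolution preserves log-concavity, so $(Tv)_k/k$ is nonincreasing. The binomial convolution of positive log-convex sequences is log-convex (Davenport and Pólya [3]). So $k!\,c_k$ is log-convex, and $(Tv)_k$ is nondecreasing.

Thus $v\mapsto Tv/(Tv)_1$ maps the set continuously into itself. The Schauder–Tychonoff theorem provides a fixed point $v^*$, and $\lambda=\frac23(1+v_2^*)>1$. ∎

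Fix such a pair $\lambda,v^*$. To identify it, define polynomials $b_k(x)$ by $b_0=b_1=1$ and
$$\frac{k+1}{k+2}\sum_{i+j=k+1}b_i(x)b_j(x)=x^k\,b_k(x),\qquad k\ge1.\tag{11}$$
Each equation determines $b_{k+1}(x)$; for instance, $b_2(x)=\frac34x-\frac12$. Note that (11) also holds for $k=0$. While $b_0(x),\ldots,b_k(x)$ are positive, the quotient of the $k$th equation by the preceding one says that their ratios satisfy $(Tv)_k=xv_k$. In particular,
$$k!\,b_k(\lambda)=v_1^*\cdots v_k^*.$$

**Proposition 3.4.** *The number $\lambda$ is the least $x>0$ such that $b_k(x)>0$ for all $k$. More precisely, all $b_k(x)$ are positive when $x\ge\lambda$. When $0<x<\lambda$, there is an $N$ such that $b_0(x),\ldots,b_N(x)$ is positive and log-concave, and $b_{N+1}(x)\le0$.*

*Proof.* Suppose $b_0(x),\ldots,b_k(x)>0$. Let $v$ denote the ratios of $b(x)$, and put $u_j=v_j/v_j^*$, so that $u_1=1$. By Lemma 3.2, $(x/\lambda)u_k$ is an average of $u_1,\ldots,u_{k+1}$.

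If $x>\lambda$, induction gives $u_{k+1}\ge(x/\lambda)u_k$ for every $k$, and positivity is never lost.

If $x<\lambda$, induction gives $u_{k+1}\le(x/\lambda)u_k$ for as long as positivity lasts. Hence $b_k(x)/b_{k-1}(x)=u_kv_k^*/k$ decreases. If positivity lasted forever, we would have $b_k(x)\le(x/\lambda)^{k(k-1)/2}$.

This is impossible. In a positive solution of (11), the middle term alone gives $x^{2j-1}b_{2j-1}(x)\ge\frac23b_j(x)^2$. Iterating along $j=2^s+1$, we obtain
$$2^{-s}\ln b_{2^s+1}(x)\ge-s\ln x-O(1),\tag{12}$$
which contradicts the preceding bound. ∎

Evaluating (11) gives the following rounded values.

| $x$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ | $b_6$ | $b_7$ | $b_8$ |
|---|---|---|---|---|---|---|---|
| 1.4842 | 0.6132 | 0.2873 | 0.1118 | 0.0375 | 0.0104 | −0.0021 | |
| 1.4843 | 0.6132 | 0.2875 | 0.1120 | 0.0380 | 0.0116 | 0.0037 | 0.0052 |

The first row loses positivity. The second loses log-concavity while still positive, which cannot happen for $x\le\lambda$. Therefore
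$$1.4842<\lambda<1.4843.$$
Put $\alpha=1/(1-\log_2\lambda)=2.32\ldots$.

**Claim 3.5.** $\big(k!\,b_k(\lambda)\big)^{1/k}=\Theta(k^{1/\alpha})$.

*Proof.* Starting from $v_j^*\le j$ and applying (10) $s$ times, we get $\lambda^sv_k^*\le k+2^{s+1}$. The choice $s=\lfloor\log_2k\rfloor$ gives $v_k^*=O(k^{1/\alpha})$, and hence the upper bound.

For the lower bound, $b_k(\lambda)^{1/k}$ is nonincreasing by log-concavity. So (12) shows that it is $\Omega(k^{-\log_2\lambda})$. ∎

### 3.3. A Lower Bound on $A_t$

**Proposition 3.6.** *For every initial population and every $0<x<\lambda$, we have $A_t=\Omega(x^t)$.*

*Proof.* Take $N$ from Proposition 3.4, and let $\hat v$ be the ratios of the sequence $b_0(x),\ldots,b_N(x),\delta$. For small $\delta>0$ this sequence is positive and log-concave. Since $\delta>b_{N+1}(x)$, it satisfies $(T\hat v)_k\ge x\hat v_k$ for all $k\le N$.

Let $t$ be so large that $A_t\ge2N$, and put $\sigma_t=\min_{k\le N}v_k(t)/\hat v_k$. By (2), both $\sigma_t$ and $v_{N+1}(t)$ are positive. As $\sigma_t$ does not involve $\delta$, we may take $\delta$ so small that $v_{N+1}(t)/\hat v_{N+1}\ge\sigma_t$. Lemma 3.2 and (8) then give
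$$\sigma_{t+1}\ge x\,(1-N/A_t)\,\sigma_t.$$
Finally, $\sum1/A_t<\infty$ by Claim 3.1, and $A_t\ge\sigma_t$. ∎

### 3.4. Bounds on the Higher Moments

We measure the initial tail by
$$\mu=\limsup_{n\to\infty}\,(EX_0^n)^{2/n^2}.\tag{13}$$
For finitely supported and geometric populations, $\mu=1$. For $X_0=\lceil e^{\sigma G}\rceil$ the limit exists and equals $e^{\sigma^2}$.

If $Z$ has law $Mp(0)$, then $2^{-n-1}EX_0^n\le EZ^n\le2^nEX_0^n$, and $EX_1^n=EZ^{n+1}/A_0$. So replacing $p(0)$ by $p(1)$ affects neither $\mu$ nor the existence of the limit in (13). By Claim 3.1, we may therefore assume for the rest of Section 3 that
$$A_0\ge1,\qquad A_{t+1}\ge\gamma A_t\quad\text{for all }t\ge0.$$

The influence of the initial tail near time $n$ will be measured by
$$z_n=\frac{2^na_n(0)}{A_0A_1\cdots A_{n-1}}.$$
More generally, for $N\le\infty$ put $B_n=A_{\min(n,N)}$ and
$$y_k^N(t)=\frac{2^ka_k(t)}{B_tB_{t+1}\cdots B_{t+k-1}}.$$
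Thus $z_n=y_n^\infty(0)$, and $y_k^N(t)=y_k^\infty(t)$ when $t+k\le N$.

**Lemma 3.7.** *There are absolute constants $\Lambda$ and $L$ such that:*

(a) *$y_k^\infty(t)\le k+1$ for all $k,t\ge0$. In particular, $z_n\le n+1$.*

(b) *If $t\ge1$ and $z_{t+1}\le1$, then $A_t\le\Lambda A_{t-1}$.*

(c) *If $L\le N<\infty$ and $\sum_{N<n\le N+K}y_n^N(0)\le1$, then $a_k(N-L)\le A_N^k$ for all $k\le K$.*

*Proof.* Let $t\le N$ and $k\ge1$. The products $\Pi_k=B_t\cdots B_{t+k-1}$ form a log-convex sequence. So $\Pi_i\Pi_j\le\Pi_k$ when $i+j=k$, and $\Pi_i\Pi_j\le A_t\Pi_k$ when $i+j=k+1$ and $i,j\ge1$. Separate the two extreme terms of $c_{k+1}$ in (6), and use $A_t\ge1$. Omitting the superscript $N$, we obtain
$$0\le y_k(t+1)-\frac{k+1}{k+2}\,y_{k+1}(t)\le\frac{A_t}{B_{t+k}}\sum_{\substack{0\le i,j\le k\\ i+j\in\{k,k+1\}}}y_i(t)y_j(t).\tag{14}$$

(a) Take $N=\infty$. By the left inequality, $y_k(t)/(k+1)$ does not decrease when $(k,t)$ is replaced by $(k-1,t+1)$. At $k=1$ its value is $1$. Also $y_0=1$.

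(b) Take $N=\infty$, and apply (14) at time $t-k$. Divide by $k+1$ and sum over $1\le k\le t$. The middle expression telescopes, and (a) gives
$$\frac23\le1-\frac{z_{t+1}}{t+2}\le\sum_{k=1}^t2(k+1)^2\frac{A_{t-k}}{A_t}\le\frac{A_{t-1}}{A_t}\sum_{k\ge1}2(k+1)^2\gamma^{1-k}.$$

(c) Let $H_t$ be the sum of $y_k^N(t)$ over all $k$ with $N<t+k\le N+K$. Let $t<N$ and $l=N-t$. By (a), the terms $y_k^N(t)$ with $k\le l$ sum to at most $(l+1)^2$. Sum (14) over $l\le k<l+K$, where $B_{t+k}=A_N$. This gives
$$H_{t+1}\le H_t+2\gamma^{-l}\big((l+1)^2+H_t\big)^2.$$
Choose $L$ so that $\sum_{l>L}2\gamma^{-l}((l+1)^2+2)^2\le1$. As $H_0\le1$, induction gives $H_t\le2$ for $t\le N-L$. Together with (a), this shows that $y_k^N(N-L)\le2^k$ for $k\le K$, which implies (c). ∎

**Definition 2.** *Let $D$ be a large absolute constant, fixed by the next proof, and let $m\ge2$. A time $t$ is* $m$-quiet *if $t\ge Dm$ and $z_n\le e^{-Dm^2}$ whenever $|n-t|\le Dm$.*

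**Lemma 3.8.** *If $t$ is $m$-quiet, then $p(s)$ is regular up to $2m$ for all $t-m\le s\le t$, with an absolute constant $C_0$.*

*Proof.* The letter $C$ denotes absolute constants. Let first $t-2m\le s\le t$. For $D$ large, $A_s\ge\gamma^{(D-2)m}\ge100m$. So the required lower bounds on the ratios follow from (2).

We begin by bounding the moments. Take $N=s+L$ and $K=20m$. If $D\ge L+21$, Lemma 3.7(b) gives $A_j\le\Lambda A_{j-1}$ for $s<j\le N+K$. Hence
$$\sum_{N<n\le N+K}y_n^N(0)\le K\Lambda^{K^2}e^{-Dm^2}\le1$$
for $D$ large. By Lemma 3.7(c), $a_k(s)\le(\Lambda^LA_s)^k$ for $k\le20m$.

Next we derive a crude bound on the ratios. Let $k\le4m$. At time $s$, (2) gives $e_k\ge(A_s/2)^k$, and $v_j\ge v_k/2$ for $k<j\le5k$. Therefore
$$(A_s/2)^k(v_k/2)^{4k}\le e_{5k}\le(5k\Lambda^LA_s)^{5k},$$
and so
$$v_k(s)\le Ck^{5/4}A_s\qquad(k\le4m,\ \ t-2m\le s\le t).\tag{15}$$

A few more generations improve this bound. Let $t-m\le s\le t$, $k\le2m$, and $h=\lfloor\log_2k\rfloor$. Then $h\le\min(k,m)$. By (15), $v_j(s-h)\le\tau j$ for $j\le k+h$, where $\tau=Ck^{1/4}A_{s-h}\ge1$.

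By (8) and (10), one generation turns a bound $\tau(j+\sigma)$ into $\tau(j+2\sigma+3)$, on a range of $j$ shorter by one. After $h$ generations, $\sigma=3(2^h-1)\le3k$. Thus
$$v_k(s)\le4k\tau\le Ck^{5/4}\gamma^{-h}A_s\le Ck^{3/4}A_s,$$
because $\gamma>\sqrt2$. ∎

### 3.5. The Rate of Growth: Light Tails

**Proposition 3.9.** *There is an absolute constant $\rho<1$ such that, if $t$ is $m$-quiet and $k\le m$,*
$$\frac{v_k(t)}{A_t}=v_k^*\big(1+O(2^k\rho^m)\big),\qquad\frac{A_{t+1}}{A_t}=\lambda+O(\rho^m).$$
*The implied constants are absolute.*

*Proof.* Put $u_k(s)=v_k(s)/(\lambda^sv_k^*)$, and take $\theta$ from Lemma 3.2 applied to $b(\lambda)$. For $t-m\le s<t$, let $Q_s$ have rows (5), formed from $p(s)$, for $k\le2m$. Let its other rows be the unit mass at $1$. By Lemma 3.8 these matrices are admissible. By Lemma 3.2, (8), and (2),
$$u_k(s+1)=\big(1+O(m/A_s)\big)\,(Q_su(s))_k,\qquad k\le2m.$$

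Let $f(j)=u_j(t-m)/u_1(t-m)$ for $j\le2m$, and $f(j)=1$ otherwise. Regularity and $1\le v_j^*\le j$ give $2^{-j}\le f(j)\le C_02^j$. Put $P=Q_{t-1}\cdots Q_{t-m}$. Each factor raises the index by at most one, and all terms are positive. Hence, for $k\le m$,
$$u_k(t)=\big(1+O(m^2\gamma^{-(t-m)})\big)\,u_1(t-m)\,Pf(k).$$

Apply Lemma 2.2 with $V(j)=2^j$. It gives $Pf(k)-Pf(1)=O(2^k\rho^m)$. Also, by Jensen's inequality, $Pf(1)\ge1/PV(1)$, which is bounded away from zero. Since $t-m\ge(D-1)m$, we conclude, enlarging $\rho<1$ if necessary, that $u_k(t)/u_1(t)=1+O(2^k\rho^m)$.

This is the first assertion. The second follows from (9) and $\lambda=\frac23(1+v_2^*)$. ∎

We can now prove the main result.

**Theorem 3.10.** *Suppose $\mu<\lambda$; in particular, $p(0)$ may be any finitely supported population. Then there are $C,\delta>0$, depending on $p(0)$, such that*
$$A_t=C\lambda^t\big(1+O(e^{-\delta t})\big).$$
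*Moreover, $X_t/A_t$ converges, in distribution and with all moments, to a variable $Y$ whose law does not depend on $p(0)$. This law is determined by $EY^k=k!\,b_k(\lambda)$, and*
$$\Pr(Y>y)=\exp\big(-\Theta(y^\alpha)\big)\qquad\text{as }y\to\infty.$$

*Proof.* Choose $x$ with $\mu<x<\lambda$. Since $a_n(0)\le EX_0^n$, Proposition 3.6 gives
$$z_n\le(\mu/x)^{n^2/2}e^{o(n^2)}.$$
So for some $\eta>0$, every large $t$ is $\lfloor\eta t\rfloor$-quiet. By Proposition 3.9, $A_{t+1}/(\lambda A_t)=1+O(\rho^{\eta t})$. Multiplying these relations gives the formula for $A_t$.

The same proposition gives $e_k(t)/A_t^k\to v_1^*\cdots v_k^*=k!\,b_k(\lambda)$. As $A_t\to\infty$, the ordinary moments of $X_t/A_t$ have the same limits. These limits are at most $k!$, so they determine a unique law, and the method of moments applies.

For the tail, Markov's inequality and the Paley–Zygmund inequality, applied to $Y^k$, give
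$$\Pr\big(Y>e\|Y\|_k\big)\le e^{-k},\qquad\Pr\big(Y>\tfrac12\|Y\|_k\big)\ge\frac14\left(\frac{\|Y\|_k}{\|Y\|_{2k}}\right)^{2k}.$$
By Claim 3.5, $\|Y\|_k=\Theta(k^{1/\alpha})$, so the last expression is $e^{-O(k)}$. Taking $k$ to be suitable multiples of $y^\alpha$ completes the proof. ∎

### 3.6. The Rate of Growth: Heavy Tails

The threshold in Theorem 3.10 cannot be raised.

**Theorem 3.11.** *If the limit $\mu$ in (13) exists and is finite, then*
$$\lim_{t\to\infty}A_t^{1/t}=\max(\lambda,\mu).$$

*Proof.* By Theorem 3.10 we may assume $\mu\ge\lambda$. Since $a_n(0)\le EX_0^n\le n^n(1+a_n(0))$, both $\ln a_n(0)$ and $\ln e_n(0)$ equal $\frac12n^2\ln\mu+o(n^2)$.

Let $0<\delta<1$ and $h=\lceil\delta n\rceil$. By (2), either $v_n(0)\le2n$, or $(v_n(0)/2)^h\le e_{n+h}(0)/e_n(0)$. Since $\delta$ is arbitrary, it follows that
$$\ln v_n(0)\le n\ln\mu+o(n).$$

Fix $m\ge2$, and call an index $n\ge1$ *loud* if $z_n>e^{-Dm^2}$. The index $1$ is loud, as $z_1=2$. For loud $n$, Lemma 3.7(a) gives
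$$A_{n-1}=\frac{2v_n(0)}n\cdot\frac{z_{n-1}}{z_n}\le2e^{Dm^2}v_n(0)\le\mu^ne^{o(n)}.\tag{16}$$

Given $t$, let $n$ be the last loud index not exceeding $t+Dm$. If $n>t$, then $A_t\le A_{n-1}\le\mu^te^{o(t)}$.

Otherwise, consider the quotients $A_{s+1}/A_s$ for $n-1\le s<t$. All are at most $\Lambda$, by Lemma 3.7(b). When $s>n+Dm$, the time $s$ is $m$-quiet, and the quotient is at most $\lambda+C\rho^m$ by Proposition 3.9. Together with (16), this gives
$$A_t\le\mu^n(\lambda+C\rho^m)^{t-n}e^{o(t)}.$$
Letting first $t$ and then $m$ tend to infinity, we obtain $\limsup A_t^{1/t}\le\mu$.

Now put $S_n=\ln(A_0\cdots A_{n-1})$. The bound just proved, and the bound $z_n\le n+1$, show that $S_n=\frac12n^2\ln\mu+o(n^2)$. Since $A_t$ increases, for $h=\lceil\delta t\rceil$ we have
$$\ln A_t\ge\frac{S_t-S_{t-h}}h=\Big(1-\frac\delta2\Big)\,t\ln\mu+o(t).$$
Hence $\liminf A_t^{1/t}\ge\mu$. ∎

## 4. THE BINOMIAL SYSTEM

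Here $M$ replaces $a_k$ by $2^{-k}c_k$. By (1), the $(k+1)$st ratio of $M(p)$ is
$$\tilde v_k=\sum_{i+j=k}w(i,j)\,v_{i+1}\tag{17}$$
whenever $c_k>0$, and is zero otherwise. This is already an average of the form (5), with $\theta\equiv\frac12$. In particular,
$$A_{t+1}-A_t=1+\tfrac12\big(v_2(t)-v_1(t)\big).\tag{18}$$

**Theorem 4.1.** *For every finitely supported initial population there is a constant $C$ such that*
$$A_t=t-\ln t+C+O\!\left(\frac{\ln t}t\right).$$

*Proof.* By (2) and (18), $A_t\ge t/2$; this is the lower bound of [8]. If $d$ is the largest initial type, then $v_k(0)\le d$ for all $k$. By (17) and (4), $v_k(t)\le t+d$ for all $k$ and $t$. So for large $t$, the population $p(t)$ is regular up to $t/4$, with $C_0=3$.

Let $Q_t$ be the admissible matrix given by (17) for $k\le t/4$, and by the unit mass at $1$ otherwise. For $k\le t/4$, (3) becomes
$$v_k(t+1)=(Q_tv(t))_k+1-\epsilon_k\,(1+\tilde v_k-\tilde v_{k-1}),\qquad\epsilon_k=\frac{k-1}{\tilde v_{k-1}+k-1}\le\frac{2k}t.\tag{19}$$

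Write $O^*(h(t))$ for a quantity bounded in absolute value by $C\omega^kh(t)$, for some constants $C,\omega$, all $k$, and all large $t$. The estimates for $v$ below are trivial when $k>t/4$, so only the range of (19) needs attention.

We use the following consequence of Lemma 2.2. Let $h(t)$ be one of $1$, $t^{-1}$, $t^{-2}\ln t$. Suppose $\phi_k(t)=O^*(t)$ and
$$\phi_k(t+1)=(R_t\phi(t))_k+\kappa_t+O^*(h(t)),$$
with $R_t$ admissible and $\kappa_t$ independent of $k$. Then
$$\phi_k(t)-\phi_1(t)=O^*(h(t)).\tag{20}$$
Indeed, iterate from time $\lfloor t/2\rfloor$. The constants $\kappa_s$ cancel in the difference, the starting vector contributes $O^*(t\rho^{t/2})$, and the error made at time $s$ contributes $O^*(\rho^{t-s}h(s))$.

We apply (20) three times. The last term of (19) is $O^*(1)$, so $v_k(t)=A_t+O^*(1)$. The same then holds for $\tilde v_k$, and the last term of (19) is in fact $O^*(1/t)$. A second application gives
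$$v_k(t)=A_t+O^*(1/t).\tag{21}$$
By (18), $A_t=t+O(\ln t)$.

For the third application, let $Q_\infty(k,i+1)=2^{-k}\binom ki$. This is the matrix of a Poisson population, whose ratios are all equal, and so it is admissible. By (21) and regularity, $e_k(t)=A_t^k(1+O^*(t^{-2}))$. Hence the $k$th rows of $Q_t$ and $Q_\infty$ differ by $O^*(t^{-2})$. Both matrices are stochastic, so (21) gives $Q_tv(t)=Q_\infty v(t)+O^*(t^{-3})$.

Also, $\tilde v_k-\tilde v_{k-1}=O^*(1/t)$ and $\epsilon_k=(k-1)/t+O^*(t^{-2}\ln t)$. Thus
$$v_k(t+1)=(Q_\infty v(t))_k+1-\frac{k-1}t+O^*(t^{-2}\ln t).$$
The matrix $Q_\infty$ maps the function $k-1$ to the function $k/2$. Therefore $\phi_k(t)=v_k(t)+2(k-1)/t$ satisfies
$$\phi_k(t+1)=(Q_\infty\phi(t))_k+1-\frac1t+O^*(t^{-2}\ln t).$$
By (20), $v_2(t)-v_1(t)=-2/t+O(t^{-2}\ln t)$. Substituting in (18) and summing over $t$ proves the theorem. ∎

## 5. CONCLUSION

Both systems have a speed of their own. For the uniform system, the constant that gives the speed also marks the point at which the initial tail takes control.

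Two features of the analysis may be useful for other genetic algorithms. First, although the moment equations do not close, ratios of consecutive moments evolve by averaging, and this is enough to make the system forget its start. Second, under proportional selection a large moment now forces a large average later. The future averages therefore provide a scale on which all the present moments are bounded.

Some questions remain. We know no closed form for $\lambda$. When $\mu\ge\lambda$ we have determined only the exponential rate, and it is not clear which assumptions on the initial tail make the rescaled population converge.
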